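# The noise threshold for running a regularized reinforcement learning policy in continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise a controlled diffusion needs for the optimal policy of its entropy-regularized time discretization to remain nearly optimal in continuous time. Let $h$ be the time step, $\lambda$ the temperature, $\varepsilon$ the noise intensity and $d$ the state dimension. The loss of the policy is at most $\frac d2\lambda h\ln(1/\varepsilon)$, plus a remainder that vanishes with $h$ uniformly in $\lambda$ and $\varepsilon$. The constant $d/2$ is optimal. For arbitrary degenerate diffusions, where uniform convergence can fail, we show that the loss is small outside an exponentially small set of initial states.

*Key words:* reinforcement learning, stochastic control, degenerate diffusions, vanishing noise, entropy, convergence rate.

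*AMS subject classifications:* 93E20, 60J60, 49L20, 35F21.

## 1. Introduction

This paper concerns discounted control of the system
$$dX_t=b(X_t,\nu_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dB_t,\qquad X_t\in\mathbb R^d,$$
when the noise is weak, degenerate or absent. These cases are common in reinforcement learning (RL). Simulators are often deterministic, and in mechanical systems random forces act only on the velocities.

An entropy-regularized RL algorithm that observes the system with time step $h$ solves a Markov decision process (MDP), and its ideal output is a Gibbs policy $\pi_h^*$ at temperature $\lambda$. Pham, Zhang and Zhu [13] compared the continuous-time value $V[\pi_h^*]$ of this policy with the optimal regularized value $V$. For $N$-dimensional actions, they obtained
$$\|V-V[\pi_h^*]\|_\infty\le C\lambda^{-N}h|\ln h|.$$
Their argument uses heat kernel bounds, so the constant depends on a fixed level of ellipticity. We ask whether the policy itself needs the noise and, if so, how much.

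Some noise is needed because of ties. Suppose that moving left and moving right are equally good, and that standing still is bad. The sampled system draws one direction, holds it for time $h$, and leaves the tie. The continuous-time system averages the two directions and stays in place. It has to wait until the feedback has amplified the noise.

The difficulty is to bound this waiting cost for a general problem. As $\varepsilon\to0$, the value function develops kinks of unknown geometry, and the closed-loop drift can have Lipschitz constant of order $1/(\lambda h)$. Neither Schauder estimates nor Gronwall's inequality give useful bounds.

We use the Gibbs form of the policy instead. It shows that the cost of averaging the actions is $\lambda h$ times the divergence of the closed-loop drift. The time integral of this divergence is bounded by the entropy that the law of the state can gain. Starting from a cloud of radius $\sqrt\varepsilon$, this gain is about $\frac d2\ln(1/\varepsilon)$. A second error comes from diffusion during one step. We control it by the Fisher information along the noise, through an energy estimate for a time-periodic problem.

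**Contributions.** The first result identifies the threshold. Conditions (H1)–(H3), stated in Section 2, ask for smooth bounded data, a sufficiently large discount rate, and ellipticity of $\sigma$. Constants do not depend on $h$, $\lambda$, $\varepsilon$ or $N$.

**Theorem 1.1.** *Assume (H1)–(H3). For all $h\in(0,\frac12]$ and $\lambda,\varepsilon\in(0,1]$,*
$$\|V-V[\pi_h^*]\|_\infty\le \frac d2\,\lambda h\ln\frac1\varepsilon+C\min\Big\{h^{1/5},\ h|\ln h|+\frac h{\lambda+\varepsilon}\Big\}.$$
*Conversely, for every $d\ge1$ and $\delta\in(0,1)$, there are fixed data satisfying (H1)–(H3) such that, for all these $h,\lambda,\varepsilon$ and also for $\varepsilon=0$,*
$$\|V-V[\pi_h^*]\|_\infty\ge(1-\delta)\,\frac d2\min\Big\{1,\ \lambda h\ln\frac h\varepsilon\Big\}-Ch .$$

Let $h\to0$, with $\lambda$ and $\varepsilon$ varying arbitrarily. By the theorem, the loss tends to zero uniformly in the state for all such data **if and only if**
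$$\lambda h\ln(1/\varepsilon)\to0 .$$
Thus some noise is necessary, and any intensity $e^{-o(1/(\lambda h))}$ suffices.

The second result drops ellipticity. No rank or bracket condition is imposed on $\sigma(x)$.

**Theorem 1.2.** *Assume (H1)(H2), and let $h\in(0,\frac12]$, $\lambda\in(0,1]$, $\varepsilon\in[0,1]$. For every unit ball $\mathbb B$ and every $t\ge0$,*
$$\big|\{x\in\mathbb B:\ V(x)-V[\pi_h^*](x)>C\lambda^{-1}\sqrt h+t\}\big|\le e^{-t/(Ch)} .$$
*If $\varepsilon=0$, one may replace $C\lambda^{-1}\sqrt h$ by $Ch$ and the right-hand side by $e^{-t/(\lambda h)}$.*

Theorem 1.1 combines Theorems 5.2 and 5.4 with Proposition 6.1. Theorem 1.2 follows from Theorem 4.4. We do not claim that the remainders $h^{1/5}$ and $\lambda^{-1}\sqrt h$ are optimal.

**Related works.** The exploratory control problem is due to Wang, Zariphopoulou and Zhou [14], and the closest work to ours is [13]. At $\varepsilon=1$, Theorem 1.1 removes the factor $\lambda^{-N}$ from their bound on $V-V[\pi_h^*]$. We assume more smoothness in the state than they do, and none in the action. Their appendix exhibits deterministic trajectories that are unstable under sampling, and leaves open whether values can be unstable too. Proposition 6.1 shows that they can when the MDP policy is run in continuous time.

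For degenerate diffusions, Krylov [11] and Jakobsen, Picarelli and Reisinger [7] estimate the optimal value over piecewise constant controls. Bokanowski et al. [2] give averaged errors for neural feedbacks on a fixed time grid. These results do not evaluate a discrete-time feedback in continuous time. Jia, Ouyang and Zhang [8] compare sampled and averaged dynamics for a fixed policy, with bounds that depend on its regularity. Zhong and Ouyang [15] study Gibbs policies under both modes of execution for finite-state jump processes.

In deterministic control, it is well known that a discontinuous optimal feedback can have non-optimal closed-loop solutions; see [1]. Kunisch and Vásquez-Varas [12] construct smooth feedbacks by regularizing a nonsmooth value function, with optimality in the limit for almost all initial states. The logarithmic escape time behind our example is classical [9].

We borrow from Chaintron and Daudin [3] the idea of combining semiconcavity with the entropy of a controlled flow to bound an integrated divergence. They use it to obtain the term $\frac d2\varepsilon\ln\varepsilon$ in the vanishing viscosity limit of value functions. To our knowledge, the connection with the Gibbs policy, the estimate for degenerate noise and the resulting threshold are new.

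**Outline.** Section 2 describes the two control problems. Section 3 proves regularity estimates for the MDP that are uniform in the noise. Section 4 gives the averaged error estimate, and Section 5 derives uniform estimates. Section 6 proves sharpness.

## 2. Preliminaries

### 2.1. Relaxed controls

Throughout, $h\in(0,\frac12]$, $\lambda\in(0,1]$ and $\varepsilon\in[0,1]$. The action set $U\subset\mathbb R^N$ is compact with positive volume, and $du$ is Lebesgue measure normalized to have mass one. This normalization affects neither the optimal policy nor its loss. For $p$ in the set $\mathcal P(U)$ of probability densities, put
$$\tilde b(x,p)=\int_U b(x,u)p(u)\,du,\qquad \tilde r_\lambda(x,p)=\int_U\big(r(x,u)-\lambda\ln p(u)\big)p(u)\,du .$$

Let $B$ be a $d$-dimensional Brownian motion. A relaxed control is a progressively measurable $\mathcal P(U)$-valued process $\varpi$. The state and the optimal value are given by
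$$dX_t=\tilde b(X_t,\varpi_t)\,dt+\sqrt\varepsilon\,\sigma(X_t)\,dB_t,\qquad V(x)=\sup_\varpi\mathbb E_x\int_0^\infty e^{-\beta t}\tilde r_\lambda(X_t,\varpi_t)\,dt .$$
We write $V[\pi]$ for the payoff of the feedback $\varpi_t=\pi(X_t,\cdot)$.

### 2.2. Discretely sampled processes

Let $Y^{x,u}_t$ be the state started at $x$ under the constant action $u$. Set $P^u_t\phi(x)=\mathbb E\phi(Y_t^{x,u})$ and $\gamma=e^{-\beta h}$. The MDP value $V_h$ is the unique bounded solution of the regularized Bellman equation. With $F:=V_h$ and $Q^u:=P_h^uF$, this equation reads
$$F(x)=\max_{p\in\mathcal P(U)}\Big\{h\tilde r_\lambda(x,p)+\gamma\int_U Q^u(x)p(u)\,du\Big\}=\lambda h\ln\int_U e^{\frac{hr(x,u)+\gamma Q^u(x)}{\lambda h}}du. \tag{2.1}$$
The maximizer $\pi=\pi_h^*$ satisfies
$$\lambda h\ln\pi(x,u)=hr(x,u)+\gamma Q^u(x)-F(x). \tag{2.2}$$
These facts follow from contraction and the Gibbs variational principle, and do not use ellipticity; see [13, Section 3]. We write $\langle f\rangle(x)=\int_U f(x,u)\pi(x,u)\,du$. Our object is the loss
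$$R:=V-V[\pi]\ge0.$$

### 2.3. Assumptions and notation

We always assume the following.

**(H1)** The Borel functions $b,r,\sigma$ are smooth in $x$, and each of their $x$-derivatives is bounded. The functions and their derivatives up to order three are bounded by $M\ge1$.

**(H2)** $\beta\ge1+A_0$, where $A_0=4\|\nabla_xb\|_\infty+6\|\nabla\sigma\|_\infty^2$.

The next condition is used only where stated.

**(H3)** $\sigma\sigma^T\ge M^{-1}\mathbb I$.

Constants $C$, and those implicit in $O(\cdot)$, depend only on $d,M,\beta$. Define
$$\ell=h+\sqrt{\varepsilon h},\qquad(\eta,\Lambda)=\begin{cases}\big(h,\ \frac1{\lambda+\varepsilon}\big)&\text{if (H3) is assumed},\\[2pt] \big(\ell,\ \frac{\ell}{\lambda h}\big)&\text{otherwise.}\end{cases}$$
We also use
$$s=\sqrt\varepsilon\,\sigma,\qquad a=ss^T,\qquad\nabla_s=s^T\nabla,\qquad L=\tfrac12\operatorname{div}(a\nabla\,\cdot\,).$$
The operator $L$ generates the diffusion with drift $b^\circ=\frac12\operatorname{div}a$. We regard this drift as a fictitious action $\circ$, and put $U_\circ=U\cup\{\circ\}$. With $c^u=b(\cdot,u)-b^\circ$, the action $u$ has generator $L+c^u\cdot\nabla$. We define $\tilde c(x,p)$ in the same way as $\tilde b(x,p)$, and set
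$$W_t=P_t^\circ F,\qquad W=W_h=Q^\circ .$$

We use standard estimates for SDEs and their derivatives in the initial point [10, Chapter 2]. For $t\le h$, $u,v\in U_\circ$ and $J=\nabla_xY_h^{x,u}$,
$$\|Y_t^{x,u}-x\|_{L^4}+\|J-\mathbb I\|_{L^2}\le C\ell,\qquad\|Y_t^{x,u}-Y_t^{x,v}\|_{L^2}+|\mathbb EJ-\mathbb I|\le Ch. \tag{2.3}$$
The first two $x$-derivatives of $Y_t^{x,u}$ are bounded by $C$ in $L^2$. The same estimates hold under relaxed controls.

## 3. Regularity properties of the MDP

We begin with the estimates that survive when the noise vanishes.

**Lemma 3.1 (Regularity of $V_h$).** *We have $F\in C_b^3$. For $t\in[0,h]$ and $u\in U_\circ$,*
$$|W_t|+|\nabla W_t|+|\nabla Q^u|\le C,\qquad\nabla^2W_t\ge-C\mathbb I,\qquad|W_t-F|+|Q^u-F|\le Ch .$$

*Proof.* Let $Y$ be driven by an adapted $U$-valued action process that does not vary with the initial point. For a unit vector $e$, Itô's formula and Gronwall's inequality give
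$$\mathbb E|\partial_eY_t|^4\le e^{A_0t},\qquad\mathbb E|\partial_e^2Y_t|^2\le Ce^{(A_0+1)t}. \tag{3.1}$$

Let $F_n$ be the value iterates for (2.1), starting from zero. For $1\le k\le4$, the chain rule and (3.1) bound the operator norm $\|\nabla^kF_{n+1}\|_\infty$ by $\gamma e^{A_0h}\|\nabla^kF_n\|_\infty$ plus a polynomial in the norms of lower derivatives. Since $\gamma e^{A_0h}<1$, induction on $k$ bounds these norms uniformly in $n$. Hence $F\in C_b^3$, with a norm that may depend on $h$ and $\lambda$.

Now run the optimal sampled process from $x$, and let $u_i\sim p_i$ be its actions. Let $Y'$ start at $x'$ and use the same actions and the same Brownian motion. Iterating (2.1) gives
$$F(x')\ge\mathbb E\sum_{i\ge0}\gamma^ih\big(r(Y'_{ih},u_i)-\lambda\ln p_i(u_i)\big),$$
with equality at $x'=x$. By (3.1) and (H2), the first two $x'$-derivatives of the right-hand side are bounded by $C$. Thus $|\nabla F|\le C$ and $\nabla^2F\ge-C\mathbb I$. Also $|F|\le hM/(1-\gamma)\le C$. The chain rule gives the stated derivative bounds for $W_t$ and $Q^u$.

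By (2.3), $|Q^u-W|\le Ch$, so (2.1) yields $|F-W|\le Ch$. Finally, $LF\ge-C\varepsilon$ implies $\partial_tW_t\ge-C$. Therefore $F-Ch\le W_t\le W+Ch$. ∎

In particular, $\bar c:=\langle c\rangle$ belongs to $C_b^3$, and the closed-loop SDE is well posed. Differentiating (2.1) gives
$$\nabla F=\langle\nabla Q\rangle+O(h),\qquad\nabla^2F\ge\gamma\langle\nabla^2Q\rangle-Ch\,\mathbb I. \tag{3.2}$$
In the second formula we dropped a nonnegative covariance matrix.

Write $\widehat F_x(z)=F(z)-F(x)-\nabla F(x)\cdot(z-x)$. The next lemma limits the size of kinks in the directions of the noise.

**Lemma 3.2 (Flatness along the noise).** *For all $x,z,w\in\mathbb R^d$ and $t\in[0,h]$,*
$$|\widehat F_x(x+s(x)w)|\le C(h+|w|^2), \tag{3.3}$$
$$|\nabla_s(W_t-F)|\le C\sqrt h, \tag{3.4}$$
$$|\nabla W_t(z)-\nabla F(x)|\le C\eta\,\ell^{-2}(\ell+|z-x|). \tag{3.5}$$

*Proof.* For $|w|\ge1$, (3.3) follows from the Lipschitz bound. For $|w|<1$, let $t$ be the least positive multiple of $h$ with $t\ge|w|^2$. Iterating $W\le F+Ch$ gives $W_t\le F+Ct$. Moreover, $\|Y_t^{x,\circ}-x-s(x)B_t\|_{L^2}\le Ct$.

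For large $C$, the function $\phi(w')=\widehat F_x(x+s(x)w')+C|w'|^2$ is convex and nonnegative. The preceding bounds give $\mathbb E\phi(B_t)\le Ct$. By convexity, $\phi(w)$ is at most the average of $\phi$ on the ball of radius $\sqrt t$ about $w$. This average is at most $C\,\mathbb E\phi(B_t)$, which proves (3.3).

Next let $t\le h$. By Lemma 3.1, for every $y$,
$$(\nabla W_t(z)-\nabla F(x))\cdot y\le\widehat F_x(z+y)-\widehat F_x(z)+C(h+|y|^2).$$
Taking $z=x$ and $y=s(x)w$ with $|w|=\sqrt h$ proves (3.4).

Estimate (3.5) follows from the gradient bound if $\eta\ge\ell/2$. Otherwise (H3) holds and $\varepsilon>h$. Take $|y|=\ell+|z-x|$. By (3.3), the right-hand side above is at most $C|y|^2/\varepsilon$, and $1/\varepsilon\le4h/\ell^2$. ∎

Call a random vector $\zeta$ *negligible* if $\|\zeta\|_{L^2}\le Ch\ell$ and $|\mathbb E\zeta|\le Ch^2$. If $\zeta$ is negligible and $\|\xi-x\|_{L^2}\le C\ell$, then subtracting $\nabla F(x)$ and using (3.5) gives
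$$|\mathbb E[\nabla W_t(\xi)\cdot\zeta]|\le Ch\eta,\qquad0\le t\le h. \tag{3.6}$$

**Lemma 3.3 (Convexity across actions).** *For $u,v\in U_\circ$ and $x,y\in\mathbb R^d$,*
$$Q^v(x+y)\ge Q^u(x)+\nabla Q^u(x)\cdot\big(y+hc^v(x)-hc^u(x)\big)-C(|y|^2+h\eta). \tag{3.7}$$

*Proof.* Put $\xi=Y_h^{x,u}$, $\xi'=Y_h^{x+y,v}$, $J=\nabla_x\xi$ and $f=c^v-c^u$. The vector
$$\zeta_1=Y_h^{x+y,v}-Y_h^{x+y,u}-hf(x+y)$$
is negligible. Its norm is bounded using (2.3), and its mean using Itô's formula for $b(\cdot,u)$ and $b(\cdot,v)$. By (2.3), $\zeta_2=h(\mathbb I-J)f(x)$ is negligible as well. Taylor expansion in the initial point gives
$$\xi'-\xi=J(y+hf(x))+\zeta_1+\zeta_2+O_{L^2}(|y|^2+h|y|).$$
Now take expectations in $F(\xi')\ge F(\xi)+\nabla F(\xi)\cdot(\xi'-\xi)-C|\xi'-\xi|^2$. The result follows from (3.6), the identity $\nabla Q^u(x)=\mathbb E[J^T\nabla F(\xi)]$, and $\|\xi'-\xi\|_{L^2}\le C(|y|+h)$. ∎

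By (3.7) with $v=\circ$ and $y=0$, we can fix $C_0$ such that
$$D_u:=W-Q^u+hc^u\cdot\nabla Q^u+C_0h\eta\ \ge\ h\eta\qquad(u\in U_\circ).$$
Set $D=\langle D_u\rangle/h$. This quantity will enter the error with a favorable sign.

**Lemma 3.4 (Gradient of one diffusion step).** *We have $|\nabla_s(W-F)|^2\le ChD$.*

*Proof.* Fix $x$. Coefficients written without an argument are evaluated at $x$.

**Step 1.** We find $q\in\mathbb R^d$ such that
$$W(x+sw)\le W(x)+q\cdot w+C(|w|^2+h\eta)\qquad\text{for }|w|\le\sqrt h. \tag{3.8}$$
Let $s_j$ be the columns of $s$, and put $s_{jk}=(s_j\cdot\nabla)s_k$ and $Z_t=Y_t^{x+sw,\circ}$. Since $\|b^\circ\|_{C^1}\le C\varepsilon$, for $t\le h$ we have $\|Z_t-x\|_{L^4}\le C\sqrt{\varepsilon h}$ and $\|Z_t-x-s(w+B_t)\|_{L^2}\le C\varepsilon h$. Expanding the coefficients gives
$$Z_h=x+s(w+B_h)+hb^\circ+\sum_{j,k}s_{jk}\int_0^h(w_j+B_t^j)\,dB_t^k+O_{L^2}\big((\varepsilon h)^{3/2}\big).$$

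Introduce the Lévy area $\mathcal A_{jk}=\frac12\int_0^h(B^jdB^k-B^kdB^j)$, the notation $(w\wedge z)_{jk}=\frac12(w_jz_k-w_kz_j)$, and
$$\Psi(z,\alpha)=x+sz+hb^\circ+\sum_{j,k}s_{jk}\big(\tfrac12(z_jz_k-h\delta_{jk})+\alpha_{jk}\big).$$
The expansion becomes $Z_h=\Psi(w+B_h,\mathcal A+w\wedge B_h)+O_{L^2}(|w|^2+h\ell)$. Estimate (3.5) bounds $\nabla\widehat F_x$, so
$$W(x+sw)=F(x)+\nabla F(x)\cdot(\mathbb EZ_h-x)+\varphi(w)+O(|w|^2+h\eta),$$
where
$$\varphi(w)=\int\widehat F_x(\Psi(z,\alpha))\,k_h(z-w,\alpha-w\wedge z)\,dz\,d\alpha$$
and $k_h$ is the joint density of $B_h$ and $(\mathcal A_{jk})_{j<k}$.

The density $k_1$ is the heat kernel of the free step-two nilpotent group, and is a Schwartz function [6, Chapter 1]. By (3.3), $|\widehat F_x(\Psi(z,\alpha))|\le C(h+|z|^2+|\alpha|)$. Rescale $z,w$ by $\sqrt h$ and $\alpha$ by $h$, and differentiate the kernel twice. This gives $|\nabla^2\varphi(w)|\le C$ for $|w|\le\sqrt h$. The map $w\mapsto\mathbb EZ_h$ also has bounded second derivatives. Taylor's formula proves (3.8).

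**Step 2.** Combine (3.8) with (3.7) for $v=\circ$ and $y=sw$. We obtain
$$(\nabla_sQ^u-q)\cdot w\le C(D_u+|w|^2),\qquad|w|\le\sqrt h .$$
Since $D_u\le C_1h$, we may take $|w|^2=D_u/C_1$. Thus $|\nabla_sQ^u-q|^2\le CD_u$ for every $u\in U_\circ$. As $D_\circ\le C_0D_u$, it follows that $|\nabla_s(W-Q^u)|^2\le CD_u$. Average over $\pi$ and apply (3.2), noting that $h\le D$. ∎

We finish the section by comparing the optimal values.

**Proposition 3.5 (Upper bound for $V$).** *We have $V\le F+C\eta$.*

*Proof.* The uniform control has payoff at least $-M/\beta$, so it suffices to consider controls $\varpi$ with this property. Since $\tilde r_\lambda\le M$, they satisfy
$$\mathbb E\int_0^\infty e^{-\beta t}|\tilde r_\lambda(X_t,\varpi_t)|\,dt\le C. \tag{3.9}$$
Let $X_0=x$, $Z=Y_h^{x,\circ}$ and $p=\frac1h\int_0^h\varpi_t\,dt$. Apply (2.1) at $Z$ with density $p$. Then apply (3.7) with $u=\circ$, base point $X_h$ and $y=Z-X_h$. Pathwise,
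$$F(Z)\ge h\tilde r_\lambda(Z,p)+\gamma W(X_h)+\gamma\nabla W(X_h)\cdot\zeta-C(|Z-X_h|^2+h\eta),$$
where $\zeta=Z-X_h+h\tilde c(X_h,p)$. Subtracting the two SDEs gives
$$\zeta=\int_0^h\big(\tilde c(X_h,\varpi_t)-\tilde c(X_t,\varpi_t)\big)dt+\int_0^h\big(s(Y_t^{x,\circ})-s(X_t)\big)dB_t+O_{L^2}(h^2).$$
The first integrand has $L^2$ norm $O(\ell)$. Its mean is $O(h)$, by Itô's formula on $[t,h]$ with $\varpi_t$ frozen. Together with (2.3), this shows that $\zeta$ is negligible.

The same use of Itô's formula, and $\|Z-X_h\|_{L^2}\le Ch$, give $\mathbb E[\tilde r_\lambda(Z,\varpi_t)-\tilde r_\lambda(X_t,\varpi_t)]=O(h)$. Concavity of $\tilde r_\lambda$ in $p$ and (3.6) now yield
$$W(x)\ge\mathbb E\Big[\int_0^h\tilde r_\lambda(X_t,\varpi_t)\,dt+\gamma W(X_h)\Big]-Ch\eta .$$
Apply this conditionally at each time $ih$ and sum. By (3.9), replacing the weight $\gamma^{\lfloor t/h\rfloor}$ by $e^{-\beta t}$ costs at most $Ch$. Hence $V\le W+C\eta\le F+C\eta$. ∎

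## 4. Error estimates

From now on, $X$ is the continuous-time process under $\pi$. Define
$$S=F-V[\pi],\qquad\mathcal E=LF+\bar c\cdot\nabla F-\beta F+\tilde r_\lambda(\cdot,\pi),\qquad\Gamma=\tfrac1h\langle Q-F-hc\cdot\nabla Q\rangle .$$
By (2.2) and Lemma 3.1,
$$\tilde r_\lambda(\cdot,\pi)=\frac{F-\gamma\langle Q\rangle}h=\beta F+\frac{F-\langle Q\rangle}h+O(h). \tag{4.1}$$
Consequently $S$ is continuous, $|S|+|\Gamma|\le C$, and $\mathcal E\ge-C$. Itô's formula and Proposition 3.5 give
$$S(x)=-\mathbb E_x\int_0^\infty e^{-\beta t}\mathcal E(X_t)\,dt,\qquad R\le S+C\eta. \tag{4.2}$$

The following identity connects the residual $\mathcal E$ with the expansion of volume under the feedback.

**Lemma 4.1 (Residual and divergence).** *We have*
$$\mathcal E=LF-\Gamma-\lambda h\operatorname{div}\bar c+O(h),\qquad\lambda h\operatorname{div}\bar c\ge-C\eta. \tag{4.3}$$

*Proof.* Differentiating (2.2) gives
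$$\lambda h\operatorname{div}\bar c=\lambda h\langle\operatorname{div}c\rangle+\langle c\cdot(h\nabla r+\gamma\nabla Q-\nabla F)\rangle=\langle c\cdot\nabla Q\rangle-\bar c\cdot\nabla F+O(h).$$
With (4.1), this proves the identity. By (3.2), the last expression equals
$$\frac12\iint(c^u-c^v)\cdot(\nabla Q^u-\nabla Q^v)\,\pi(x,u)\pi(x,v)\,du\,dv+O(h).$$
Add (3.7) at $y=0$ to the same inequality with $u,v$ exchanged. This shows that the scalar product is at least $-C\eta$. ∎

Fix $x_0$, and let $m$ be the probability density proportional to $\exp(-\sqrt{1+|x-x_0|^2})$. Call a probability density $\rho$ *regular* if $\ln(\rho/m)\in C_b^2$. For such a density, put
$$H(\rho)=\int\rho\ln\frac\rho m\ge0,\qquad I(\rho)=\int\frac{|\nabla_s\rho|^2}\rho .$$

If $X_0$ has a regular density $\rho_0$, then $X_t$ has a regular density $\rho_t$, which solves $\partial_t\rho=L\rho-\operatorname{div}(\bar c\rho)$. Indeed, the corresponding equation for $\rho/m$ is linear with $C_b^2$ coefficients. The Feynman–Kac formula gives a classical solution, without ellipticity [10, Section 2.9]. On finite time intervals it is bounded in $C_b^2$ and bounded away from zero, and duality identifies it with the law of $X_t$. These bounds justify the integrations by parts below.

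We use the notation
$$[\phi]=\int_0^\infty e^{-\beta t}\,\mathbb E\phi(X_t)\,dt,\qquad\mathcal I=\int_0^\infty e^{-\beta t}I(\rho_t)\,dt .$$

**Lemma 4.2 (Entropy balance).** *For regular $\rho_0$,*
$$[\operatorname{div}\bar c]\le H(\rho_0)+C,\qquad\mathcal I\le4H(\rho_0)+C\Lambda .$$

*Proof.* Integration by parts gives
$$\frac d{dt}\int\rho_t\ln\rho_t=-\frac12I(\rho_t)-\int\rho_t\operatorname{div}\bar c\ \le\ -\frac14I(\rho_t)+C\Lambda. \tag{4.4}$$
Without (H3), the inequality follows from (4.3). Under (H3), use (4.3) if $\lambda\ge\varepsilon$, and otherwise use $|\int\bar c\cdot\nabla\rho|\le C\sqrt{I(\rho)/\varepsilon}$.

Also $|\frac d{dt}\int\rho_t\ln m|\le C$. Multiply by $e^{-\beta t}$, integrate, and use $H(\rho_t)\ge0$. The equality in (4.4) gives the first claim, and the inequality gives the second. ∎

Let $\overline W=\frac1h\int_0^hW_t\,dt$. The definitions of $\Gamma$ and $D$ give
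$$\Gamma=\frac{W-F}h-D+C_0\eta=L\overline W-D+C_0\eta. \tag{4.5}$$
It remains to compare $L\overline W$ with $LF$.

**Lemma 4.3 (Diffusion error).** *Let $\kappa=\min\{h,\varepsilon/h\}$. For every regular $\rho$,*
$$\int\rho\,\big(L(\overline W-F)-D\big)\le Ch+C\kappa I(\rho).$$

*Proof.* Write $I=I(\rho)$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho)$. Then
$$\int\rho L(\overline W-F)\le\tfrac12\sqrt I\,\|\nabla_s(\overline W-F)\|_\rho. \tag{4.6}$$
The right-hand side is at most $C\sqrt{\varepsilon I}\le Ch+C\varepsilon I/h$. Since $D\ge0$, it remains to prove the lemma with $\kappa$ replaced by $h$.

Put
$$g=W-F,\qquad\phi_t=W_t-\overline W,\qquad G(t)=\|\nabla_s\phi_t\|_\rho^2,\qquad K=\|\nabla_sg\|_\rho+h\sqrt I .$$
Then $\partial_t\phi=L\phi+g/h$. Moreover, $|\phi|+|g|\le Ch$ by Lemma 3.1, and $|\nabla_s\phi|^2\le Ch$ by (3.4).

**Step 1.** The function $\theta_t=\phi_t-\frac thg$ satisfies $\partial_t\theta=L\phi$ and the periodicity condition $\theta_0=\theta_h$. Hence
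$$0=2\int_0^h\!\!\int\rho\,\theta L\phi=-\int_0^h\!\!\int\Big(\rho\nabla_s\phi-\frac th\rho\nabla_sg+\theta\nabla_s\rho\Big)\cdot\nabla_s\phi .$$
It follows that $\int_0^hG\le CK\int_0^h\sqrt G$, and therefore $\frac1h\int_0^hG\le CK^2$.

**Step 2.** Differentiating $G$ and integrating by parts gives
$$G'=-4\int\rho(L\phi)^2-2\int(\nabla_s\rho\cdot\nabla_s\phi)L\phi+\frac2h\int\rho\,\nabla_s\phi\cdot\nabla_sg .$$
The first two terms sum to at most $\frac14\int\rho^{-1}|\nabla_s\rho|^2|\nabla_s\phi|^2\le ChI$. Thus $G'\le(G+CK^2)/h$. Integrate from $t$ to $h$ and average over $t\in[0,h]$. By Step 1, $G(h)\le CK^2$.

**Step 3.** Since $\overline W-F=g-\phi_h$, Lemma 3.4 gives
$$\|\nabla_s(\overline W-F)\|_\rho^2\le CK^2\le Ch\int\rho D+Ch^2I .$$
Young's inequality now bounds (4.6) by $\int\rho D+ChI$. ∎

**Theorem 4.4 (Exponential integrability of the loss).** *There is a constant $C_*$ such that, with $\Theta=\lambda h+C_*\kappa$, every regular $\rho_0$ satisfies*
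$$\int S\rho_0\le\Theta H(\rho_0)+C(\eta+\kappa\Lambda). \tag{4.7}$$
*Consequently,*
$$\Theta\ln\int e^{R/\Theta}m\le C(\eta+\kappa\Lambda). \tag{4.8}$$

*Proof.* By (4.2), (4.3), (4.5) and Lemma 4.3,
$$\int S\rho_0=-[\mathcal E]\le\lambda h[\operatorname{div}\bar c]+C\kappa\,\mathcal I+C\eta .$$
Lemma 4.2 gives (4.7).

Apply (4.7) to $\rho_0\propto e^{S_n/\Theta}m$, where $S_n$ are mollifications of $S$. For this density,
$$\Theta H(\rho_0)=\int S_n\rho_0-\Theta\ln\int e^{S_n/\Theta}m.$$
Letting $n\to\infty$ proves (4.8) with $S$ in place of $R$. We conclude by (4.2). ∎

Theorem 1.2 follows from Markov's inequality, with $x_0$ the center of $\mathbb B$. Indeed, $\Theta\le Ch$ and $\eta+\kappa\Lambda\le C\sqrt h/\lambda$. When $\varepsilon=0$, we have $\kappa=0$, $\eta=h$ and $\Theta=\lambda h$.

## 5. Uniform estimates and the noise threshold

With elliptic noise, a point mass acquires finite entropy within one time step. This turns averaged estimates into pointwise ones.

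**Lemma 5.1 (From densities to points).** *Suppose $a\ge\lambda_{\min}\mathbb I$ with $\lambda_{\min}\in(0,1]$. Let $K_1,K_2\ge0$, and suppose $\int S\rho\le K_1H(\rho)+K_2$ for all regular $\rho$. Then*
$$R(x_0)\le K_1\Big(\frac d2\ln\frac1{\lambda_{\min}h}+C+Ch\Lambda\Big)+K_2+C\eta .$$

*Proof.* Stam's inequality (see [4]) states that
$$\int\frac{|\nabla\rho|^2}\rho\ge c_d\exp\Big(\frac2d\int\rho\ln\rho\Big)$$
for a dimensional constant $c_d>0$. By (4.4), the function $y(t)=\int\rho_t\ln\rho_t-C\Lambda t$ therefore satisfies $y'\le-\frac14c_d\lambda_{\min}e^{2y/d}$. Hence $e^{-2y(h)/d}\ge\lambda_{\min}h/C$, for every regular initial density.

Choose regular densities $\rho_0$ tending weakly to $\delta_{x_0}$, with $-\int\rho_0\ln m\le C$. They all satisfy
$$H(\rho_h)\le\frac d2\ln\frac1{\lambda_{\min}h}+C+Ch\Lambda .$$
Since $\mathcal E\ge-C$ and $|S|\le C$, (4.2) and the Markov property give $\int S\rho_0\le\int S\rho_h+Ch$. Apply the hypothesis to $\rho_h$, pass to the limit, and use $R\le S+C\eta$. ∎

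**Theorem 5.2 (Logarithmic dependence on ellipticity).** *If $a\ge\lambda_{\min}\mathbb I$ with $\lambda_{\min}\in(0,1]$, then*
$$\|R\|_\infty\le C\lambda^{-1}\sqrt h+Ch\ln(1/\lambda_{\min}),$$
*with $C$ independent of $\lambda_{\min}$. If (H3) holds and $\varepsilon>0$, then*
$$\|R\|_\infty\le\frac d2\lambda h\ln\frac1\varepsilon+Ch|\ln h|+\frac{C\kappa}{\lambda+\varepsilon}.$$

*Proof.* Insert (4.7) into Lemma 5.1. The first bound follows from $\Theta\le Ch$ and $\eta+h\Lambda\le C\sqrt h/\lambda$.

For the second, take $\lambda_{\min}=\varepsilon/M$ and note that $\Theta h\Lambda\le h^2+C\kappa\Lambda$. We also have $\kappa\ln\frac1{\varepsilon h}\le Ch|\ln h|$. This is immediate for $\varepsilon\ge h^2$. For $\varepsilon=th^2$ with $t<1$, it follows from $t\ln(1/t)\le1$. ∎

The last remainder need not vanish when both $\lambda$ and $\varepsilon$ are at most of order $h$. We cover this range by an argument that avoids Fisher information.

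**Lemma 5.3 (Small noise at any temperature).** *Assume (H3) and $h^2\le\varepsilon\le h^{4/5}$. For every regular $\rho_0$,*
$$\int S\rho_0\le2\lambda hH(\rho_0)+Ch^{1/5}.$$

*Proof.* **Step 1.** We prove that
$$\Gamma\le2LF+Ch^{1/5}. \tag{5.1}$$
The Bismut–Elworthy–Li formula [5], with $Y=Y^{x,u}$, reads
$$\partial_eP_t^u\phi(x)=\mathbb E\Big[\phi(Y_t)\,\frac1t\int_0^t\big(s(Y_{t'})^{-1}\partial_eY_{t'}\big)\cdot dB_{t'}\Big].$$
Differentiating it gives $\|P_t^u\phi\|_{C^{k+1}}\le C(\varepsilon t)^{-1/2}\|\phi\|_{C^k}$ for $k=1,2$ and $t\le1$. By the semigroup property,
$$|\nabla^2Q^u|\le C(\varepsilon h)^{-1/2},\qquad|\nabla^3Q^u|\le C(\varepsilon h)^{-1}.$$

Fix $x,u$, and put $\xi=x+hb(x,u)+s(x)B_h$ and $Q_G(y)=\mathbb EF(\xi+y)$. The function $Q_G$ obeys the same derivative bounds. The difference $\psi(y)=Q^u(x+y)-Q_G(y)$ satisfies $|\psi|\le C\ell^2$ for $|y|\le\ell$, because $\|Y_h^{x+y,u}-\xi-y\|_{L^2}\le C\ell^2$ there.

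Let $\varrho=(\varepsilon h\ell^2)^{1/3}\le\ell$. On the ball of radius $\varrho$, the quadratic Taylor polynomial of $\psi$ is bounded by $C\ell^2$. Its coefficients therefore satisfy
$$|\nabla\psi(0)|\le\frac{C\ell^2}\varrho\le C\Big(\frac{h^3}\varepsilon+\varepsilon h\Big)^{1/3},\qquad\varepsilon|\nabla^2\psi(0)|\le\frac{C\varepsilon\ell^2}{\varrho^2}\le C\Big(\varepsilon+\frac{\varepsilon^2}h\Big)^{1/3}.$$
Both bounds, as well as $\ell^2/h$, are $O(h^{1/5})$.

Semiconvexity and Gaussian integration by parts give
$$Q_G(0)-F(x)\le\mathbb E[\nabla F(\xi)\cdot(\xi-x)]+C\ell^2=hb\cdot\nabla Q_G(0)+h\operatorname{tr}(a\nabla^2Q_G(0))+C\ell^2 .$$
Replace $Q_G$ by $Q^u$, use $b=c^u+O(\varepsilon)$, and average over $\pi$. This yields $\Gamma\le\langle\operatorname{tr}(a\nabla^2Q)\rangle+Ch^{1/5}$. Finally, (3.2) and the bound on $\nabla^2Q^u$ give
$$\langle\operatorname{tr}(a\nabla^2Q)\rangle\le\operatorname{tr}(a\nabla^2F)+C\sqrt{\varepsilon h}\le2LF+Ch^{1/5}.$$
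This proves (5.1).

**Step 2.** We prove that
$$[\Gamma]\le\int S\rho_0+Ch^{1/5}. \tag{5.2}$$
Average (3.7) at $y=0$ over $u\sim\pi$ and $v\sim p$, and insert the result into (2.1). By (3.2), for every $p\in\mathcal P(U)$,
$$\tilde c(x,p)\cdot\nabla F(x)+\tilde r_\lambda(x,p)-\beta F(x)\le-\Gamma(x)+Ch. \tag{5.3}$$

Set $\tau=\varepsilon^{1/3}$, so that $h\le\tau\le h^{1/5}$ and $\sqrt{\varepsilon\tau}=\tau^2$. For $p=\frac1\tau\int_t^{t+\tau}\pi(X_{t'},\cdot)\,dt'$, the SDE gives
$$X_{t+\tau}-X_t=\tau\,\tilde c(X_{t+\tau},p)+O_{L^2}(\tau^2).$$
Hence, by semiconvexity,
$$\mathbb E[F(X_{t+\tau})-F(X_t)]\le\tau\,\mathbb E[\tilde c(X_{t+\tau},p)\cdot\nabla F(X_{t+\tau})]+C\tau^2 .$$
The function $\tilde r_\lambda-\beta F$ is concave in $p$ and Lipschitz in $x$. Itô's formula and (5.3) at $X_{t+\tau}$ therefore imply
$$\frac1\tau\int_t^{t+\tau}\mathbb E\,\mathcal E(X_{t'})\,dt'\le-\mathbb E\,\Gamma(X_{t+\tau})+C\tau .$$

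For any $f\ge0$, Fubini's theorem gives
$$\int_0^\infty e^{-\beta t}f(t)\,dt\le\int_0^\tau f+\int_0^\infty e^{-\beta t}\Big(\frac1\tau\int_t^{t+\tau}f\Big)dt .$$
Apply this to $f(t)=\mathbb E\,\mathcal E(X_t)+C$. Since $\Gamma$ is bounded, we get $[\mathcal E]\le-[\Gamma]+C\tau$, which is (5.2).

**Step 3.** By (4.3), (5.1), (5.2) and Lemma 4.2,
$$\int S\rho_0\le\tfrac12[\Gamma]+\lambda h[\operatorname{div}\bar c]+Ch^{1/5}\le\tfrac12\int S\rho_0+\lambda hH(\rho_0)+Ch^{1/5}.$$
Rearranging finishes the proof. ∎

**Theorem 5.4 (Remainder uniform in temperature and noise).** *Assume (H3) and $\varepsilon>0$. Then*
$$\|R\|_\infty\le\frac d2\lambda h\ln\frac1\varepsilon+Ch^{1/5}.$$

*Proof.* If $\varepsilon\ge h^{4/5}$, use Theorem 5.2.

If $h^2\le\varepsilon\le h^{4/5}$, use Lemmas 5.3 and 5.1. Since $\lambda\Lambda\le1$ and $\ln(1/\varepsilon)\le2|\ln h|$, they give $\|R\|_\infty\le Ch^{1/5}$.

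Finally, let $\varepsilon\le h^2$. As $|W-F|\le C\sqrt{\varepsilon h}$, (4.5) gives $\Gamma\le C\sqrt h$. Also $LF\ge-C\varepsilon$. By (4.3) and Lemma 4.2, $\int S\rho_0\le\lambda hH(\rho_0)+C\sqrt h$. Lemma 5.1 completes the proof. ∎

## 6. Sharpness of the threshold

The upper bound is approached by $d$ independent ties between moving left and moving right.

**Proposition 6.1 (Lower bound).** *Let $\delta\in(0,\frac17)$ and $K=\delta^{-2}$. Take*
$$U=[-1,1]^d,\qquad b(x,u)=u,\qquad\sigma=\mathbb I,\qquad\beta=1,\qquad r(x,u)=K\sum_{i=1}^dg(x_i),$$
*where $g(z)=\delta^{-1}\tanh\big(\delta(\sqrt{z^2+\delta^2}-\delta)\big)$. These data satisfy (H1)–(H3). For all $h,\lambda,\varepsilon$ and $x$,*
$$R(x)\ge\frac{1-7\delta}2\sum_{i=1}^d\min\Big\{1,\ \lambda h\ln^+\frac{h^2}{x_i^2+\varepsilon h}\Big\}-3dKh .$$

Here $\ln^+(h^2/0)=\infty$. Taking $x=0$ and renaming $\delta$ gives the second part of Theorem 1.1.

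*Proof.* The solution of (2.1) is the sum of the one-dimensional solutions. Thus $\pi$ is a product, and $V[\pi]$ is a sum over the coordinates. Product controls show that $V$ is at least the corresponding sum. We may therefore take $d=1$.

The function $g$ is even, $|g'|\le1$, and
$$|z|-\delta(1+z^2)\le g(z)\le|z|,$$
where we used $\tanh y\ge y-y^2$ for $y\ge0$.

**Step 1.** From the origin, use the constant relaxed control that is uniform on $[1-2\delta,1]$. Its entropy cost is $\lambda\ln(1/\delta)\le\delta K$, and its state is $(1-\delta)t+\sqrt\varepsilon B_t$. Hence
$$V(0)\ge K\int_0^\infty e^{-t}\big((1-\delta)t-\delta(1+t^2+t)\big)dt-\delta K=(1-6\delta)K .$$

**Step 2.** Translating trajectories shows that $V$ is $K$-Lipschitz and that $|F'|\le Kh/(1-\gamma)$. Therefore $\gamma|\partial_xQ^u|\le Kh/(e^h-1)\le K$. By symmetry $\bar c(0)=0$, and (2.2) gives
$$|\bar c\,'|=\frac1{\lambda h}\big|\operatorname{Cov}_\pi(u,\gamma\partial_xQ^u)\big|\le k:=\frac K{\lambda h}.$$
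Under $\pi$, we thus have $\frac d{dt}\mathbb EX_t^2\le2k\,\mathbb EX_t^2+\varepsilon$. It follows that
$$\mathbb EX_t^2\le(x^2+\varepsilon h)e^{2kt}.$$

**Step 3.** Let $\vartheta$ be the minimum in the statement. Since $R\ge0$, we may assume $\vartheta>0$. Put $T=\vartheta/(2K)\le\delta$. By Step 2, $\mathbb E|X_t|\le h$ for $0\le t\le T$. The entropy contribution to the reward is nonpositive, so
$$V[\pi](x)\le KhT+e^{-T}\,\mathbb EV(X_T)\le e^{-T}V(0)+2Kh .$$
Also $V(x)\ge V(0)-Kh$. Using $1-e^{-T}\ge(1-\delta)T$ and Step 1, we obtain
$$R(x)\ge(1-e^{-T})V(0)-3Kh\ge\tfrac12(1-7\delta)\vartheta-3Kh .\qquad∎$$

**Remark 6.2.** For $\varepsilon=0$ and fixed $\lambda$, the loss at the origin stays bounded away from zero as $h\to0$. An exceptional set is therefore necessary in Theorem 1.2. Its exponential rate at $\varepsilon=0$ is also optimal. For $d=1$ and fixed $t\in(0,\frac{1-7\delta}2)$, the proposition gives
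$$\liminf_{h\to0}\ \lambda h\ln\big|\{x\in[-1,1]:R(x)>t\}\big|\ge-\frac t{1-7\delta},$$
while Theorem 1.2 bounds the upper limit by $-t$.
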